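\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\abar}{\overline{\mathbf{a}}}
\newcommand{\ahat}{\hat{\mathbf{a}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Online Primal-Dual Mirror Descent\\ under Stochastic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with arbitrarily varying objectives and i.i.d.\ inequality and equality constraints. Wei, Yu and Neely proved that primal-dual mirror descent has $\bigO(\sqrt T)$ expected regret and constraint violation when certain static programs have bounded Lagrange multipliers. Their proof uses windows of $\sqrt T$ slots, an error bound for the dual function of each window, and a multi-step drift lemma. We give a short, self-contained proof for the same algorithm under the same hypotheses. It follows a single potential from one slot to the next, and its only probabilistic tool is the orthogonality of martingale differences. It also gives the optimal dependence of the violation constant on the size of the data, which corrects the dependence originally stated. On the probability simplex, it reduces the factor $\log(Td)$ in the violation bound to $\sqrt{\log(Td)}$.
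\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a decision maker picks a point $\mu^t$ of a compact convex set $\Delta\subseteq\R^d$ in each slot $t=0,\dots,T-1$, and only then sees a convex objective $f^t$. Performance against a fixed benchmark $\mu^*$ is measured by the regret
\[
\sum_{t=0}^{T-1}\big(f^t(\mu^t)-f^t(\mu^*)\big),
\]
which gradient descent keeps at $\bigO(\sqrt T)$ \citep{zinkevich}. Constrained OCO also asks that constraint functions, revealed after each decision, be satisfied on average. The work \citep{mannor} shows that the two goals are incompatible if the constraints vary arbitrarily and the benchmark need only be feasible on average. Much later work therefore takes the constraints to be fixed \citep{mahdavi} or i.i.d.

For i.i.d.\ inequality constraints, \citet{ynw} obtain $\bigO(\sqrt T)$ expected regret and violation under the Slater condition. \citet{wyn}, henceforth WYN, extend this to mirror descent and to equality constraints, under a condition called \emph{sequential existence of Lagrange multipliers} (SELM). Their main result, Theorem 6 in the arXiv numbering, is the subject of this paper. More recently, \citet{yll} removed the need for a constraint qualification for inequality constraints. They use a different algorithm and obtain violation $\bigO(\sqrt T\log T)$, so their result does not contain that of WYN.

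The hard part of the theorem is to show that the dual multipliers stay of order $\sqrt T$. Their one-slot drift contains a difference of Bregman divergences with weight $T$. This difference telescopes when the comparator is fixed, but with equality constraints the comparator has to follow the direction of the multipliers. WYN therefore freeze the multipliers over a window of $\sqrt T$ slots and estimate the error of doing so. They relate the frozen drift to the dual function of a static program, prove an error bound for that function, and pass from the drift of the squared norm to that of the norm. Finally they invoke the multi-step drift lemma of \citet{ynw}, an exponential moment argument in the tradition of \citet{hajek}. Related bounds on multipliers for bandit problems \citep{cck,bcc} also argue over time intervals. We know of no simpler proof of the WYN theorem in the literature.

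\subsection{Contributions}
We let the potential choose the comparator. Let $Z^t$ be the vector of multipliers, $\abar$ the vector of mean constraints, and $D$ the Bregman divergence. For a weight $\kappa$ of order $\sqrt T$, consider
\[
W_t=\min_{\mu\in\Delta}\Big\{\tfrac12\|Z^t\|_2^2+T\,D(\mu,\mu^t)+\kappa\dotp{Z^t}{\abar(\mu)}\Big\}.
\]
Testing $W_{t+1}$ at the minimizer for $W_t$ gives $W_{t+1}\le\max\{W_t,w\}+\zeta_t$, where $w=\bigO(T)$ and $\zeta_t$ is a martingale difference. Squaring the excess over $w$ then gives $\E\|Z^t\|_2^2=\bigO(T)$. These two steps (Lemmas \ref{lem:potential} and \ref{lem:dual}) replace the windows and the drift lemma. SELM enters only through a four-line observation (Lemma \ref{lem:margin}). Every lemma we use is proved here.

We obtain all three bounds of the WYN theorem, also when the benchmark depends on the history. One clause of the original statement has to be corrected. It describes the constants as linear in the quantity $S$ defined in \eqref{eq:S}. We prove this for the regret. For the violations, the WYN proof gives order $S^2\log S$ and ours gives order $S^{3/2}$. Proposition \ref{prop:sharp} shows that the exponent $3/2$ cannot be lowered.

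Several ingredients are borrowed. Lemmas \ref{lem:dpp} and \ref{lem:violation} are the routine steps of \citet{ynw} and WYN. The potential $W_t$ is a Moreau envelope, and testing such an envelope at the previous proximal point is the device of \citet{dd}. \citet{hza} apply that device to an augmented Lagrangian in nonconvex optimization; for sampled constraints they keep the multipliers bounded by resetting them. Squaring a reflected recursion is classical in queueing theory \citep{kingman}. What we add is the use of the envelope to bound the multipliers themselves.

\subsection{Notation}
Vector inequalities and the positive part $[\cdot]_+$ are entrywise. The symbol $\nabla$ denotes a measurably chosen subgradient. With $L$ inequality and $M$ equality constraints, $L+M\ge1$, multipliers lie in the cone $K=\R^L_+\times\R^M$. The Euclidean projection onto $K$ is the nonexpansive map $\Pi(u,v)=([u]_+,v)$. Unless indicated otherwise, sums over $t$ run from $0$ to $T-1$.

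\section{Problem Formulation and Algorithms}

\subsection{Basic definitions}
Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$. The decision set $\Delta$ is compact, convex and contains the origin. It lies in a convex set $\mathcal C$, and $\Delta^o=\Delta\cap\operatorname{int}\mathcal C$ is nonempty. A distance generating function $\omega$ is continuous on $\mathcal C$, and is continuously differentiable and $\beta$-strongly convex for $\|\cdot\|$ on $\operatorname{int}\mathcal C$. Its Bregman divergence satisfies
\[
D(x,y):=\omega(x)-\omega(y)-\dotp{\nabla\omega(y)}{x-y}\ge\tfrac\beta2\|x-y\|^2,\qquad x\in\Delta,\ y\in\Delta^o.
\]
We need only the standard affine case of the pushback property \citep[cf.][]{njls}.

\begin{lemma}[Pushback]\label{lem:push}
Let $\varphi$ be affine, $\alpha>0$ and $y\in\Delta^o$. If $x\in\Delta^o$ minimizes $\varphi+\alpha D(\cdot,y)$ over $\Delta$, then for all $\mu\in\Delta$,
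\[
\varphi(x)+\alpha D(x,y)+\alpha D(\mu,x)\le\varphi(\mu)+\alpha D(\mu,y).
\]
\end{lemma}
\begin{proof}
The right side minus the left side equals $\dotp{\nabla\varphi+\alpha\nabla\omega(x)-\alpha\nabla\omega(y)}{\mu-x}$, which is nonnegative by first-order optimality.
\end{proof}

\subsection{Problem formulation}
After $\mu^t$ is chosen, slot $t$ reveals a convex objective $f^t$, convex constraints $\mathbf g^t=(g_1^t,\dots,g_L^t)$, and a linear map $\mathbf h^t(\mu)=(\dotp{h_j^t}{\mu})_{j=1}^M$. Let $\F_t$ be the history before slot $t$. The pairs $(\mathbf g^t,\mathbf h^t)$ are i.i.d.\ with mean $(\overline{\mathbf g},\overline{\mathbf h})$, and the pair of slot $t$ is independent of $\F_t$. The objectives are arbitrary and may depend on the history. Put $\overline f^t=\E[f^t\mid\F_t]$. For a given $\mathbf b\in\R^M$, the benchmark $\mu^*$ solves
\begin{equation}\label{eq:hindsight}
\min_{\mu\in\Delta}\ \sum_t\overline f^t(\mu)\quad\text{s.t.}\quad\overline{\mathbf g}(\mu)\le0,\quad\overline{\mathbf h}(\mu)=\mathbf b.
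\end{equation}

\begin{assumption}[Boundedness]\label{as:bounded}
For all $t$ and all $\mu\in\Delta$:
\begin{enumerate}
\item $\|\nabla f^t(\mu)\|_*\le D_1$ and $\sum_i\|\nabla g_i^t(\mu)\|_*^2\le D_2^2$;
\item $|f^t(\mu)|\le F$, $\|\mathbf g^t(\mu)\|_2\le G$ and $\sum_j\|h_j^t\|_*^2\le H^2$;
\item $D(\mu,y)\le R$ for all $y\in\Delta^o$.
\end{enumerate}
\end{assumption}
All these constants are positive. Following WYN, we measure the size of the data by
\begin{equation}\label{eq:S}
S=D_1^2+D_1+D_2^2+G^2+H^2+G+H+F.
\end{equation}

\subsection{Primal-dual online mirror descent}
Stack the constraints as $\va^t(\mu)=(\mathbf g^t(\mu),\mathbf h^t(\mu)-\mathbf b)$, with mean $\abar(\mu)$. Let $\ahat^t$ be the linearization of $\va^t$ at $\mu^t$, in which each $g_i^t(\mu)$ is replaced by $g_i^t(\mu^t)+\dotp{\nabla g_i^t(\mu^t)}{\mu-\mu^t}$.

\begin{algorithm}[ht]
\caption{Primal-dual online mirror descent (WYN)}\label{alg}
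Fix $V,\alpha>0$, $\mu^0\in\Delta^o$ and $Z^0=0$. For $t=0,\dots,T-1$, play $\mu^t$, observe $f^t$ and $\va^t$, and set
\begin{align}
\mu^{t+1}&=\argmin_{\mu\in\Delta}\ V\dotp{\nabla f^t(\mu^t)}{\mu-\mu^t}+\dotp{Z^t}{\ahat^t(\mu)}+\alpha D(\mu,\mu^t),\label{eq:primal}\\
Z^{t+1}&=\Pi\big(Z^t+\ahat^t(\mu^{t+1})\big).\label{eq:dual}
\end{align}
\end{algorithm}

In the notation of WYN, $Z^t=(\mathbf Q(t+1),\mathbf H(t+1))$; the first pass of their loop has no data and is taken to be idle. As there, the mirror step is understood to stay in $\Delta^o$, so that the recursion is defined. Both $\mu^t$ and $Z^t$ are $\F_t$-measurable. Put
\[
\rho=\sqrt{2R/\beta},\qquad\Lambda=\sqrt{D_2^2+H^2},\qquad\Gamma=G+(D_2+2H)\rho,\qquad N=\frac{\Gamma^2}2+\frac{D_1^2}{2\beta}.
\]
Distances and norms in $\Delta$ are at most $\rho$, and feasibility of \eqref{eq:hindsight} gives $\|\mathbf b\|_2\le H\rho$. Hence $\va^t$, $\abar$ and $\ahat^t$ have Euclidean norm at most $\Gamma$ on $\Delta$. Moreover, for $\mu,\nu\in\Delta$,
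\begin{equation}\label{eq:facts}
\|Z^{t+1}-Z^t\|_2\le\Gamma,\quad
\|\ahat^t(\mu)-\ahat^t(\nu)\|_2\le\Lambda\|\mu-\nu\|,\quad
\dotp{Z^t}{\ahat^t(\mu)}\le\dotp{Z^t}{\va^t(\mu)},
\end{equation}
where the last inequality uses convexity and $Z^t\in K$.

\subsection{Sequential existence of Lagrange multipliers (SELM)}
Replace the objective of \eqref{eq:hindsight} by the average $\overline f^{t,k}=\frac1k\sum_{i=0}^{k-1}\overline f^{t+i}$. The resulting program has the dual function
\[
q^{(t,k)}(z)=\min_{\mu\in\Delta}\ \overline f^{t,k}(\mu)+\dotp z{\abar(\mu)},\qquad z\in K,
\]
whose set of maximizers we denote by $\mathcal V^*_{t,k}$.

\begin{assumption}[SELM]\label{as:selm}
Each of these programs has a solution, and each $\mathcal V^*_{t,k}$ is nonempty and bounded. For $k=\sqrt T$ and $t<T$, the elements of $\mathcal V^*_{t,k}$ have Euclidean norm at most $B$.
\end{assumption}

WYN state their theorem using two further constants. A dual function $q$ with maximizing set $\mathcal V^*$ satisfies the \emph{weak error bound condition} (weak EBC) with constants $\overline c,\overline\ell>0$ if
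\[
\max_Kq-q(z)\ge\overline c\,\operatorname{dist}(z,\mathcal V^*)\qquad\text{for all }z\in K\text{ with }\operatorname{dist}(z,\mathcal V^*)\ge\overline\ell,
\]
where distance is Euclidean. We use these hypotheses only to bound the \emph{margin}
\[
\eps=\min_{z\in K,\ \|z\|_2=1}\ \max_{\mu\in\Delta}\ \dotp{-z}{\abar(\mu)}
\]
from below. By definition, $\eps\le\Gamma$ and
\begin{equation}\label{eq:margin}
\min_{\mu\in\Delta}\dotp z{\abar(\mu)}\le-\eps\|z\|_2\qquad\text{for all }z\in K.
\end{equation}

\begin{lemma}\label{lem:margin}
If one dual function $q=q^{(t,k)}$ has a nonempty bounded maximizing set $\mathcal V^*$, then $\eps>0$. If it also satisfies the weak EBC with constants $\overline c,\overline\ell$, then $\eps\ge\overline c$.
\end{lemma}
\begin{proof}
Take $z^*\in\mathcal V^*$ and a unit vector $z\in K$ attaining $\eps$. Since $\dotp z{\abar(\mu)}\ge-\eps$ on $\Delta$, we have $q(z^*+\tau z)\ge q(z^*)-\tau\eps$ for all $\tau\ge0$. If $\eps\le0$, this whole ray lies in the bounded set $\mathcal V^*$, which is impossible. Under the weak EBC, $\tau\eps\ge\overline c\,(\tau-\operatorname{diam}\mathcal V^*)$ for all large $\tau$, so $\eps\ge\overline c$.
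\end{proof}

\begin{remark}
The first assertion is an instance of the classical link between bounded multipliers and constraint qualifications \citep{gauvin,zk}. The margin depends neither on $T$ nor on the objectives. If the $\overline f^t$ are random, it suffices to apply the lemma to one realization.
\end{remark}

\section{Main results}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:bounded} and \ref{as:selm} hold, and let $\overline c,\overline\ell$ be weak EBC constants for the functions $q^{(t,\sqrt T)}$, $t<T$. Let $\mu^*$ solve \eqref{eq:hindsight}. Then Algorithm \ref{alg} with $\alpha=T$ and $V=\sqrt T$ satisfies
\begin{gather*}
\frac1T\sum_t\E\big[f^t(\mu^t)-f^t(\mu^*)\big]\le\frac{C_0}{\sqrt T},\\
\E\Big\|\Big[\frac1T\sum_t\overline{\mathbf g}(\mu^t)\Big]_+\Big\|_2\le\frac{C_1}{\sqrt T},\qquad
\E\Big\|\frac1T\sum_t\overline{\mathbf h}(\mu^t)-\mathbf b\Big\|_2\le\frac{C_1}{\sqrt T},
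\end{gather*}
where $C_0=C(1+S)$, $C_1=C(1+S)^{3/2}$, and $C$ depends only on $R$, $\beta$ and $\overline c$.
\end{theorem}

The constants $B$ and $\overline\ell$ play no role, and the proof works whenever \eqref{eq:hindsight} is feasible and $\eps>0$, with $\eps$ in place of $\overline c$. The next proposition is not needed for the theorem. It explains why $C_1$ cannot be linear in $S$, and is proved in the Supplement (Section \ref{sec:sharp}).

\begin{proposition}\label{prop:sharp}
For every integer $n\ge40$ and infinitely many $T$, there is a deterministic instance with $d=2$, $R=4$, $\beta=B=\overline c=\overline\ell=1$ and $S=\bigO(n^2)$ on which the algorithm of Theorem \ref{thm:main} has $\frac1T\sum_t\overline g_1(\mu^t)\ge n^3/(3\sqrt T)$.
\end{proposition}

From now on $\alpha=T$ and $V=\sqrt T$. We write
\[
\Phi_t(\mu)=\tfrac12\|Z^t\|_2^2+T\,D(\mu,\mu^t),\qquad m=\max_{0\le t\le T}\big(\E\|Z^t\|_2^2\big)^{1/2}.
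\]
The number $m$ is finite because $\|Z^t\|_2\le\Gamma t$.

\subsection{Proof of regret bound}
We begin with the usual drift-plus-penalty inequality. Its short proof is in Section \ref{sec:routine}.

\begin{lemma}\label{lem:dpp}
On every sample path and for every $\mu\in\Delta$,
\begin{align}
\Phi_{t+1}(\mu)-\Phi_t(\mu)&\le\sqrt T\dotp{\nabla f^t(\mu^t)}{\mu-\mu^t}+\dotp{Z^t}{\ahat^t(\mu)}+N,\label{eq:dpp}\\
\|\mu^{t+1}-\mu^t\|&\le\frac{\sqrt TD_1+\Lambda\|Z^t\|_2}{\beta T}.\label{eq:move}
\end{align}
\end{lemma}

Sum \eqref{eq:dpp} at $\mu=\mu^*$. Convexity of $f^t$, together with $\Phi_0\le TR$ and $\Phi_T\ge0$, gives
\begin{equation}\label{eq:regret}
\sum_t\E\big[f^t(\mu^t)-f^t(\mu^*)\big]\le(R+N)\sqrt T+\frac1{\sqrt T}\,\E\sum_t\dotp{Z^t}{\ahat^t(\mu^*)}.
\end{equation}
If $\mu^*$ is deterministic, then $\E\dotp{Z^t}{\ahat^t(\mu^*)}\le\E\dotp{Z^t}{\abar(\mu^*)}\le0$, so the expected regret is at most $(R+N)\sqrt T$. This is the argument of WYN.

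When the objectives react to the history, $\mu^*$ may depend on $\va^t$, and that step is not valid. We cover this case by the following lemma, proved in Section \ref{sec:random}.

\begin{lemma}\label{lem:random}
If $\mu^*$ is any random feasible point of \eqref{eq:hindsight}, the last term of \eqref{eq:regret} is at most $2\Lambda\rho m$.
\end{lemma}

\subsection{Proof of constraint violations}
The violations are also controlled by $m$. The proof, again in Section \ref{sec:routine}, telescopes \eqref{eq:dual}.

\begin{lemma}\label{lem:violation}
$\displaystyle\E\Big\|\Pi\Big(\sum_t\abar(\mu^t)\Big)\Big\|_2\le\Big(1+\frac{\Lambda^2}\beta\Big)m+\Big(\Gamma+\frac{\Lambda D_1}\beta\Big)\sqrt T$.
\end{lemma}

It remains to bound $m$, which is the heart of the proof. Set
\[
\kappa=\frac{\sqrt{TR}}\Gamma,\qquad r=\frac{(D_1\rho+2\Gamma\sqrt R)\sqrt T+N}\eps,\qquad w=\frac{r^2}2+TR+\eps r,
\]
and define the potential
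\[
W_t=\min_{\mu\in\Delta}\big\{\Phi_t(\mu)+\kappa\dotp{Z^t}{\abar(\mu)}\big\}.
\]
The function in braces is continuous and strongly convex, so its minimizer $\nu^t$ is unique and $\F_t$-measurable. Since $\va^t$ is independent of $\F_t$, the variable $\zeta_t=\dotp{Z^t}{\va^t(\nu^t)-\abar(\nu^t)}$ satisfies
\begin{equation}\label{eq:noise}
\E[\zeta_t\mid\F_t]=0,\qquad\E\zeta_t^2\le\E\dotp{Z^t}{\va^t(\nu^t)}^2\le\Gamma^2m^2.
\end{equation}

\begin{lemma}\label{lem:potential}
$W_{t+1}\le\max\{W_t,w\}+\zeta_t$.
\end{lemma}
\begin{proof}
By $0\le D\le R$ and \eqref{eq:margin},
\begin{equation}\label{eq:sandwich}
\kappa\dotp{Z^t}{\abar(\nu^t)}\le W_t-\tfrac12\|Z^t\|_2^2\le TR-\kappa\eps\|Z^t\|_2.
\end{equation}
Test the minimum defining $W_{t+1}$ at $\nu^t$:
\begin{align*}
W_{t+1}-W_t&\le\Phi_{t+1}(\nu^t)-\Phi_t(\nu^t)+\kappa\dotp{Z^{t+1}-Z^t}{\abar(\nu^t)}\\
&\le\sqrt TD_1\rho+N+\kappa\Gamma^2+\dotp{Z^t}{\abar(\nu^t)}+\zeta_t&&\text{by \eqref{eq:dpp} and \eqref{eq:facts}}\\
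&\le\sqrt TD_1\rho+N+\kappa\Gamma^2+TR/\kappa-\eps\|Z^t\|_2+\zeta_t&&\text{by \eqref{eq:sandwich}}\\
&=\eps\big(r-\|Z^t\|_2\big)+\zeta_t.
\end{align*}
If $\|Z^t\|_2\ge r$, this gives $W_{t+1}\le W_t+\zeta_t$. Otherwise $W_t\le r^2/2+TR$ by \eqref{eq:sandwich}, and so $W_{t+1}\le w+\zeta_t$.
\end{proof}

\begin{lemma}\label{lem:dual}
$m\le r+(3\Gamma+4\sqrt R)\sqrt T$.
\end{lemma}
\begin{proof}
Let $Y_t=[W_t-w]_+$. Then $Y_0=0$ because $W_0=0$, and Lemma \ref{lem:potential} gives $Y_{t+1}\le|Y_t+\zeta_t|$. Squaring and using \eqref{eq:noise}, we get $\E Y_{t+1}^2\le\E Y_t^2+\Gamma^2m^2$. Hence $\E Y_t\le\Gamma\sqrt T\,m$ for all $t\le T$. The left inequality of \eqref{eq:sandwich} gives
\[
\tfrac12\|Z^t\|_2^2\le w+Y_t+\sqrt{TR}\,\|Z^t\|_2.
\]
Taking expectations and maximizing over $t$ yields $m^2\le2w+2(\Gamma+\sqrt R)\sqrt T\,m$. Therefore $m\le\sqrt{2w}+2(\Gamma+\sqrt R)\sqrt T$. Finally, $\sqrt{2w}\le r+\eps+\sqrt{2TR}$ and $\eps\le\Gamma$.
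\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s=\sqrt{1+S}$, and let $\bigO(\cdot)$ hide only $R$, $\beta$ and $\overline c$. Then $D_1,\Lambda,\Gamma=\bigO(s)$ and $N=\bigO(s^2)$, while $\eps\ge\overline c$ by Lemma \ref{lem:margin}. The two cumulative violations are the two blocks of $\Pi(\sum_t\abar(\mu^t))$.

If $\sqrt T\ge s$, Lemma \ref{lem:dual} gives $m=\bigO(s\sqrt T)$. The expected regret is then $\bigO(s^2\sqrt T)$ by \eqref{eq:regret} and Lemma \ref{lem:random}, and the expected violations are $\bigO(s^3\sqrt T)$ by Lemma \ref{lem:violation}. If $\sqrt T<s$, the trivial bounds $D_1\rho T$ and $\Gamma T$ are already $\bigO(s^2\sqrt T)$. Dividing by $T$ completes the proof.
\end{proof}

\section{The probability simplex case}
Now let $\Delta$ be the probability simplex, $\|\cdot\|=\|\cdot\|_1$, and $D$ the Kullback--Leibler divergence. This divergence violates Assumption \ref{as:bounded}(3). The second algorithm of WYN therefore starts from $\mu^0=\mathbf 1/d$ and replaces $D(\mu,\mu^t)$ in \eqref{eq:primal} by $D(\mu,\tilde\mu^t)$, where $\tilde\mu^t=(1-\theta)\mu^t+\theta\mathbf 1/d$. The same potential applies, with the small changes listed in Section \ref{sec:simplex}.

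\begin{theorem}\label{thm:simplex}
Let $T,d\ge2$, and assume the hypotheses of Theorem \ref{thm:main} except Assumption \ref{as:bounded}(3). Run the modified algorithm with $\alpha=T$, $V=\sqrt T$ and $\theta=1/T$. There is a constant $\hat C$, depending only on $S$ and $\overline c$, such that both expected average violations are at most $\hat C\sqrt{\log(Td)/T}$. If $\mu^*$ is deterministic, the expected average regret is at most $(\hat C+\log d)/\sqrt T$.
\end{theorem}

The corresponding violation bound in Theorem 13 of WYN has order $\log(Td)/\sqrt T$.

\section{Conclusions}
Bounded Lagrange multipliers give the mean constraints a positive margin in every dual direction. Minimizing the potential over the comparator turns this margin into a one-slot inequality, and a second moment computation then bounds the multipliers. This proves the $\bigO(\sqrt T)$ guarantees for primal-dual mirror descent, both for bounded Bregman divergences and on the simplex.

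\begin{thebibliography}{99}\small
\bibitem[Bernasconi et al.(2024)]{bcc}
M. Bernasconi, M. Castiglioni and A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.
\bibitem[Castiglioni et al.(2023)]{cck}
M. Castiglioni, A. Celli and C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203, 2023.
\bibitem[Davis and Drusvyatskiy(2019)]{dd}
D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.} 29:207--239, 2019.
\bibitem[Gauvin(1977)]{gauvin}
J. Gauvin. A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. \emph{Math. Program.} 12:136--138, 1977.
\bibitem[Hajek(1982)]{hajek}
B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14:502--525, 1982.
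\bibitem[Huang et al.(2025)]{hza}
R. Huang, J. Zhang and A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607, 2025.
\bibitem[Kingman(1962)]{kingman}
J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49:315--324, 1962.
\bibitem[Mahdavi et al.(2012)]{mahdavi}
M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. \emph{JMLR} 13:2503--2528, 2012.
\bibitem[Mannor et al.(2009)]{mannor}
S. Mannor, J. N. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. \emph{JMLR} 10:569--590, 2009.
\bibitem[Nemirovski et al.(2009)]{njls}
A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19:1574--1609, 2009.
\bibitem[Wei et al.(2019)]{wyn}
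X. Wei, H. Yu and M. J. Neely. Online primal-dual mirror descent under stochastic constraints. arXiv:1908.00305, 2019.
\bibitem[Yu et al.(2017)]{ynw}
H. Yu, M. J. Neely and X. Wei. Online convex optimization with stochastic constraints. \emph{NeurIPS}, 2017. arXiv:1708.03741.
\bibitem[Yu, Lee and Lee(2026)]{yll}
K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\bibitem[Zinkevich(2003)]{zinkevich}
M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\bibitem[Zowe and Kurcyusz(1979)]{zk}
J. Zowe and S. Kurcyusz. Regularity and stability for the mathematical programming problem in Banach spaces. \emph{Appl. Math. Optim.} 5:49--62, 1979.
\end{thebibliography}

\section{Supplement}

\subsection{Supporting lemmas in the proof of Theorem \ref{thm:main}}\label{sec:routine}

\begin{proof}[Proof of Lemma \ref{lem:dpp}]
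Let $\varphi(\mu)=\sqrt T\dotp{\nabla f^t(\mu^t)}{\mu-\mu^t}+\dotp{Z^t}{\ahat^t(\mu)}$ and $\delta=\|\mu^{t+1}-\mu^t\|$. Lemma \ref{lem:push} and strong convexity give
\begin{equation}\label{eq:push}
\varphi(\mu^{t+1})+\tfrac12\beta T\delta^2+T\,D(\mu,\mu^{t+1})\le\varphi(\mu)+T\,D(\mu,\mu^t).
\end{equation}
Since $\Pi$ does not increase norms,
\begin{align*}
\tfrac12\|Z^{t+1}\|_2^2-\tfrac12\|Z^t\|_2^2
&\le\dotp{Z^t}{\ahat^t(\mu^{t+1})}+\tfrac12\Gamma^2\\
&\le\varphi(\mu^{t+1})+\sqrt TD_1\delta+\tfrac12\Gamma^2
\le\varphi(\mu^{t+1})+\tfrac12\beta T\delta^2+N.
\end{align*}
Adding this to \eqref{eq:push} proves \eqref{eq:dpp}. Taking $\mu=\mu^t$ in \eqref{eq:push} gives
\[
\beta T\delta^2\le\varphi(\mu^t)-\varphi(\mu^{t+1})\le(\sqrt TD_1+\Lambda\|Z^t\|_2)\,\delta,
\]
which proves \eqref{eq:move}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:violation}]
Since $\ahat^t(\mu^t)=\va^t(\mu^t)$,
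\[
\sum_t\abar(\mu^t)=\sum_t\ahat^t(\mu^{t+1})+\sum_t\big(\ahat^t(\mu^t)-\ahat^t(\mu^{t+1})\big)+\sum_t\big(\abar(\mu^t)-\va^t(\mu^t)\big).
\]
Call the three sums $v_1,v_2,v_3$. By \eqref{eq:dual}, $v_1\le Z^T$ in the first $L$ coordinates and $v_1=Z^T$ in the others, so $\E\|\Pi v_1\|_2\le\E\|Z^T\|_2\le m$. By \eqref{eq:facts} and \eqref{eq:move}, $\E\|v_2\|_2\le\Lambda(\sqrt TD_1+\Lambda m)/\beta$. The terms of $v_3$ are martingale differences with second moments at most $\Gamma^2$, so $\E\|v_3\|_2\le\Gamma\sqrt T$. The lemma follows from $\|\Pi(v_1+v_2+v_3)\|_2\le\|\Pi v_1\|_2+\|v_2\|_2+\|v_3\|_2$.
\end{proof}

\subsection{Benchmarks that depend on the history}\label{sec:random}
The argument is a form of the auxiliary sequence technique of \citet{njls}.

\begin{proof}[Proof of Lemma \ref{lem:random}]
Let $e_t(\mu)=\dotp{Z^t}{\ahat^t(\mu)-\E[\ahat^t\mid\F_t](\mu)}$, where the conditional expectation acts on the coefficients of the affine map $\ahat^t$. The function $e_t$ is affine and $2\Lambda\|Z^t\|_2$-Lipschitz. By \eqref{eq:facts} and continuity in $\mu$, almost surely
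\[
\dotp{Z^t}{\E[\ahat^t\mid\F_t](\mu)}\le\dotp{Z^t}{\abar(\mu)}\qquad\text{for all }\mu\in\Delta.
\]
Feasibility of $\mu^*$ therefore gives $\dotp{Z^t}{\ahat^t(\mu^*)}\le e_t(\mu^*)$.

For $\tau>0$, let $P_t=\max_{\mu\in\Delta}\{\sum_{i<t}e_i(\mu)-\tau D(\mu,\mu^0)\}$, and let $y^t$ be the maximizer, which is $\F_t$-measurable. By strong concavity, the function in braces is at most $P_t-\frac{\tau\beta}2\|\mu-y^t\|^2$. Adding $e_t(\mu)$ and maximizing gives
\[
P_{t+1}\le P_t+e_t(y^t)+\frac{2\Lambda^2\|Z^t\|_2^2}{\tau\beta}.
\]
Since $P_0=0$ and $\E e_t(y^t)=0$,
\[
\E\sum_te_t(\mu^*)\le\tau R+\E P_T\le\tau R+\frac{2\Lambda^2m^2T}{\tau\beta}.
\]
The infimum of the right side over $\tau$ is $2\Lambda\rho m\sqrt T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:simplex}}\label{sec:simplex}
Take $\beta=1$, by Pinsker's inequality, and $\rho=2$, which bounds distances and norms in the simplex. Take $R=\log(Td)$. All entries of $\tilde\mu^t$ are at least $1/(Td)$, so $D(\mu,\tilde\mu^t)\le R$ on $\Delta$. Redefine $\Phi_t(\mu)=\frac12\|Z^t\|_2^2+T\,D(\mu,\tilde\mu^t)$. From the definition of the mixing step,
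\[
\|\tilde\mu^t-\mu^t\|_1\le\frac2T,\qquad D(\mu,\tilde\mu^{t+1})-D(\mu,\mu^{t+1})\le-\log\Big(1-\frac1T\Big)\le\frac2T.
\]
Repeat the proof of Lemma \ref{lem:dpp} with center $\tilde\mu^t$ and $\delta=\|\mu^{t+1}-\tilde\mu^t\|_1$. By these two estimates, \eqref{eq:dpp} holds with $N$ increased by $2D_1+2$, and \eqref{eq:move} holds with an extra term $2/T$. The latter adds $2\Lambda$ to the bound of Lemma \ref{lem:violation}.

Lemmas \ref{lem:potential} and \ref{lem:dual} use $R$ only to bound the divergence in $\Phi_t$, and $\rho$ only to bound distances. They therefore hold unchanged and give $m=\bigO(\sqrt{T\log(Td)})$, with a constant depending only on $S$ and $\overline c$. This proves the violation bounds. The regret bound follows as in \eqref{eq:regret}, now with $\Phi_0\le T\log d$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}
Let $\Delta=[-1,1]^2$, $\omega=\frac12\|\cdot\|_2^2$, $L=1$, $M=0$ and $\mu^0=0$. Let $T=k^2$, with $k$ a multiple of $8$. For $\mu=(x,y)$, set
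\[
g(x,y)=x+n|y|,\qquad f^t(x,y)=-p_tx,\qquad
p_t=\begin{cases}n,&(t\bmod k)<3k/4,\\-3n,&\text{otherwise.}\end{cases}
\]
Then $S=\bigO(n^2)$. Since $g(-1,0)<0$, every dual function tends to $-\infty$ and has a nonempty bounded maximizing set. The objectives average to zero over any $k$ consecutive slots, so $q^{(t,k)}(z)=-z$, and we may take $B=\overline c=\overline\ell=1$.

Write $\mu^t=(x_t,y_t)$ and $\lambda_t=Z^t/k$. Use the subgradient $(1,n\sigma_t)$ of $g$, where $\sigma_t=1$ if $y_t\ge0$ and $\sigma_t=-1$ otherwise. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, the algorithm reads
\[
x_{t+1}=\operatorname{clip}\Big(x_t+\frac{p_t-\lambda_t}k\Big),\quad
y_{t+1}=\operatorname{clip}\Big(y_t-\frac{n\sigma_t\lambda_t}k\Big),\quad
\lambda_{t+1}=\Big[\lambda_t+\frac{u_t}k\Big]_+,
\]
where $u_t=x_{t+1}+n\sigma_ty_{t+1}$.

Fix $n$ and let $k\to\infty$. The instance is deterministic, so Lemma \ref{lem:dual} gives $\lambda_t=\bigO(1)$ uniformly in $t\le T$. As $|y_{t+1}|\le\max\{|y_t|,n\lambda_t/k\}$, we have $y_t=\bigO(1/k)$. Thus, for large $k$, the coordinate $y$ is never clipped, $u_t=x_{t+1}+\bigO(1/k)$, $|u_t|\le2$, and
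\begin{equation}\label{eq:example}
g(\mu^t)=u_t+(x_t-x_{t+1})+n^2\lambda_t/k.
\end{equation}

Divide time into periods of $k$ slots. Within a period, $\lambda_t$ changes by at most $2$. Suppose a period starts with $\lambda_t\le n/2$. Then $p_t-\lambda_t\ge n/2-2\ge16$ during its first $3k/4$ slots. So $x$ reaches $1$ within $k/8$ steps, and $x_{t+1}=1$ for at least $5k/8$ slots. Over this period, $\lambda_t$ increases by at least $\frac58-\frac38-\bigO(1/k)\ge\frac15$.

It follows that some period starts at a time $t_0\le3nk$ with $\lambda_{t_0}>n/2$. By induction, all later periods start with $\lambda_t\ge n/2-2$, so $\lambda_t\ge n/2-4>0$ for $t_0\le t\le T$. The positive part in the update is then inactive, and
\[
\sum_tu_t=\sum_{t<t_0}u_t+k(\lambda_T-\lambda_{t_0})\ge-2t_0-2t_0\ge-12nk.
\]
Summing \eqref{eq:example} now gives
\[
\liminf_{k\to\infty}\frac1{\sqrt T}\sum_tg(\mu^t)\ge n^2\Big(\frac n2-4\Big)-12n>\frac{n^3}3,
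\]
which proves the proposition.\qed

\end{document}
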